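# The Price of Stealth in Decoy Allocation Games on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who steers an attacker toward a hidden trap gives away where the trap is. Kulkarni, Cohen, Kamhoua and Fu allocate decoys under a stealth requirement, and ask what happens when it is dropped and the attacker can learn. We determine how much stealth can cost in deterministic turn-based reachability games with $n$ states. Our attacker chooses an entry point, makes one attempt, and knows the defender's randomized policy but not the placement drawn from it. A defender is stealthy if its moves carry no information about the placement.

Let $\tau$ be the number of traps that stop the attacker with certainty. We show that $M$ traps and $b$ bits of maximal leakage stop it with probability at most $M2^b/\tau$, and that the stealthy optimum is exactly $\min\{1,M/\tau\}$. For every fixed $\varepsilon\in(0,1/2]$, we construct games that attain the first bound, capped at $1$, up to a constant factor for all $M$ and $b$. In them, one trap stops the attacker with probability at least $1-\varepsilon$, although $\tau=\Omega\big(n/(\log n\,(\log\log n)^2)\big)$. Conversely, if every state other than the initial and goal states can hold a trap, stealth costs at most a factor $12n/\ln n$, and at most the treewidth plus one. The worst-case price of stealth is then $n/(\log n)^{1+o(1)}$. It is $\Theta(n)$ if traps are confined to a prescribed set of states.

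**Keywords:** Games on graphs; Security games; Strategic deception; Information leakage; Network interdiction

## 1. Introduction

An active defense has two parts: where the decoys are placed, and how the defender responds to the attacker's moves. Kulkarni, Cohen, Kamhoua and Fu [1], extending [2], optimize the two together in a game on a graph between a defender (P1) and an attacker (P2). They require P1 to be *stealthy*, so that its responses never alert P2. The first direction they leave open is to remove this requirement and let P2 learn about the decoys during play.

Removing it creates a tension. P1 may now use its knowledge of the placement to steer P2, but each such move tells P2 something, and P2 may turn away. We ask: *how many decoys can a defender save by letting its moves reveal where they are?*

We show that the saving can be almost as large as the game. One trap can do the work for which a stealthy defender must cover nearly a $1/\log n$ fraction of all states. This holds against an attacker who knows the defender's policy and observes every move.

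**Contributions.** All results concern deterministic turn-based games and the informed attacker of Assumption 1. Stealth means that P1's moves reveal nothing about the placement.

First, we prove an exchange rate between information and decoys (Theorem 1). If $\tau$ traps are needed for a sure defense, then $M$ traps and $b$ leaked bits succeed with probability at most $M2^b/\tau$. For $b=0$ and $M\le\tau$, this is exact.

Second, we bound the gain from unlimited leakage when any state other than the initial and goal states can hold a trap (Theorem 2). The gain is at most $12n/\ln n$, and at most the treewidth plus one. Both bounds come from approximate versions of Menger's theorem for two-player games.

Third, we introduce *budget games*, in which P2 can avoid any known set of traps up to a large size, but cannot avoid one unknown trap. They show that the worst-case price of stealth is $\Theta(n)$ when traps are confined to prescribed states (Theorem 3).

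Finally, we make these games resist traps placed anywhere (Theorem 4, the main result). The resulting games attain the exchange rate up to a constant factor, all the way down to a single trap. They match the general upper bound within a factor $O((\log\log n)^2)$, which we do not close.

**Related Work.** For a defender who makes no moves, Washburn and Wood [3] showed that randomizing over a minimum cut is optimal. The case $b=0$ of Theorem 1 extends this to an active defender, using the familiar level-set proof of max-flow min-cut.

The tension between using and revealing private information goes back to Aumann and Maschler [4]. In security it appears in signaling [5], belief manipulation [6] and deceptive path planning [7]. Hypergames on graphs have been used to decide when to reveal a hidden sensor [8]. Alon, Emek, Feldman and Tennenholtz [9] bound the harm done when bits about a player's action leak to the opponent. We bound the benefit of accepting a leak, and know of no earlier worst-case bound on this benefit for games on graphs. Our measure is maximal leakage [10], and one step of Theorem 1 is the standard argument that it bounds multiplicative gains [11].

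In acyclic games, computing $\tau$ is an instance of Minimum Monotone Satisfying Assignment. Chlamtáč, Makarychev and Vakilian [12] sketch near-linear integrality gaps for relaxations of that problem. Our lower bound has a different requirement, since it must be achieved by a strategy that a defender can play.

The construction borrows two ideas. Routing by address bits through a layered network that tolerates worst-case faults is the idea of multibutterflies [13]. The directions in Lemma 5 are those of the polynomial construction of small-bias spaces [14].

Sections 2 and 3 set up the model, Section 4 proves the results, and Section 5 concludes.

## 2. Preliminaries

**Definition 1 (Reachability Game).** A game is a tuple $\mathcal G=\langle S,A,T,s_0,F\rangle$, where

- $S=S_1\cup S_2$ is a set of $n$ states, and player $i$ moves at the states in $S_i$;
- $A$ is a finite set of actions and $T$ is a deterministic transition function, with at least one action enabled at each state;
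- $F\subseteq S$ is the set of P2's goal states, which are sinks;
- $s_0\in S_2\setminus F$ is the initial state, and no transition enters it.

Thus P2 starts outside the system, and its first move selects an entry point. Strategies may use the whole history and private randomness.

Traps may be placed on a set $D\subseteq S\setminus(F\cup\{s_0\})$. Placement is *unrestricted* if $D=S\setminus(F\cup\{s_0\})$. A prescribed set of admissible states also appears in [2].

**Definition 2 (Blocking Set).** A set $X\subseteq D$ is *blocking* if P1 has a strategy under which no play reaches $F$ without first visiting $X$. The least size of a blocking set is denoted by $\tau$.

We assume $1\le\tau<\infty$. Otherwise traps are either unnecessary or useless.

**Definition 3 (Attack Tree).** An *attack tree from $s$* is a finite tree labeled by states, with root $s$, whose leaves are exactly its nodes labeled in $F$. An inner P2 node has one child, labeled by a successor. An inner P1 node has one child for each successor. The *footprint* of the tree is the set of states of $D$ that occur in it.

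The first fact below is the determinacy of reachability games [15]. The second holds because P1 can keep the play in $U$ until it visits $X$.

**Fact 1.** A set $X\subseteq D$ is blocking if and only if it meets the footprint of every attack tree from $s_0$.

**Fact 2.** Let $X\subseteq D$ and $s_0\in U\subseteq S\setminus F$. Suppose that every P2 state in $U\setminus X$ has all its successors in $U\cup X$, and every P1 state in $U\setminus X$ has some successor in $U\cup X$. Then $X$ is blocking.

## 3. Problem Formulation

We do not fix a learning rule for P2. We let it respond optimally to everything it could know.

**Assumption 1 (Information Structure).** P2 knows the game and P1's policy, and observes all states and actions. It does not observe the placement or P1's private randomness. There is one play, and it ends if P2 enters a trap.

**Definition 4 (Policy).** A *policy with $M$ traps* consists of a distribution $\mu$ on sets $X\subseteq D$ with $|X|\le M$, and a P1 strategy $\sigma_X$ in $\mathcal G$ for each $X$. P2 is *stopped* unless the play reaches $F$ without visiting $X$.

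**Definition 5 (Leakage and Stealth).** The *leakage* of a policy is
$$
\sup_{\pi,\,t}\ \log_2\sum_{\rho}\ \max_{X:\,\mu(X)>0}\ \Pr\nolimits^{\sigma_X,\pi}[\rho].
$$
Here $\pi$ ranges over P2's strategies, and $\rho$ over histories of length $t$ in $\mathcal G$, where traps do not fire. A policy is *stealthy* if its leakage is zero, that is, if the distribution of play in $\mathcal G$ never depends on $X$.

In [1], P2 is unaware of decoys, and stealth means consistency with the game that P2 perceives. Definition 5 is our counterpart for an attacker who suspects decoys. Every deterministic placement is stealthy in this sense.

Let $\mathsf{val}(M,b)$ be the supremum of the stopping probabilities that policies with $M$ traps and leakage at most $b$ guarantee against every P2 strategy.

**Problem 1.** Determine how large the *price of stealth*
$$
\mathsf{PoS}(\mathcal G,D)=\max_{M\ge1}\frac{\mathsf{val}(M,\infty)}{\mathsf{val}(M,0)}
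$$
can be in a game with $n$ states.

**Remark 1.** Fake targets fit this model. Let $D$ be a set of apparent targets, each with a single transition into $F$. A trap on such a state is a fake target that P2 cannot tell from a real one.

**Example 1 (Running Example).** There are $k$ *doors*, each leading to the goal. At $s_0$, P2 selects a set of $\ell$ doors, which is a P1 state. P1 then sends P2 through one of these doors.

A blocking set with $j$ doors must also contain $\binom{k-j}{\ell}$ of the P1 states, so $\tau=k-\ell+1$. Now let P1 trap one uniformly random door, and choose that door whenever it is offered. This stops P2 with probability $\ell/k$ and leaks at most $\log_2\ell$ bits.

## 4. Main Results

Sections 4.1 and 4.2 bound what P1 can achieve. Section 4.3 introduces budget games, and Sections 4.4 and 4.5 use them to prove the lower bounds.

### 4.1. The Exchange Rate between Leakage and Decoys

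**Lemma 1.** For any weights $p:D\to\mathbb R_{\ge0}$, there is an attack tree from $s_0$ in which every branch has total weight at most $p(D)/\tau$.

*Proof.* Extend $p$ by zero. Let $w(s)$ be the minimum, over attack trees from $s$, of the largest weight of a branch, or $\infty$ if there is no such tree. The minimum exists because only finitely many values of sums of weights lie below any bound. We have $w=0$ on $F$. Elsewhere, $w(s)-p(s)$ is the minimum of $w$ over the successors if $s\in S_2$, and the maximum if $s\in S_1$.

For $0\le\theta<w(s_0)$, put
$$X_\theta=\{s\in D: w(s)-p(s)\le\theta<w(s)\}.$$
Fact 2 with $U=\{s:w(s)>\theta\}$ shows that $X_\theta$ is blocking, so $|X_\theta|\ge\tau$. Each $s$ belongs to $X_\theta$ for a set of $\theta$ of measure at most $p(s)$. Integrating gives $\tau\,w(s_0)\le p(D)$. ∎

**Theorem 1.** For every game, every $D$, every integer $M\ge1$ and every $b\ge0$,
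$$
\mathsf{val}(M,b)\le \frac{M2^b}{\tau}
\qquad\text{and}\qquad
\mathsf{val}(M,0)=\min\Big\{1,\frac M\tau\Big\}.
$$

*Proof.* Given a policy, put $p(s)=\Pr_{X\sim\mu}[s\in X]$, so that $p(D)\le M$. Let $\pi$ follow the tree of Lemma 1, and let $t$ be its depth. Every history $\rho$ of length $t$ consistent with $\pi$ ends in $F$, and satisfies $\mu\{X:X\text{ meets }\rho\}\le M/\tau$. The stopping probability is therefore
$$
\sum_\rho\ \sum_{X\text{ meets }\rho}\mu(X)\Pr\nolimits^{\sigma_X,\pi}[\rho]
\ \le\ \frac M\tau\sum_\rho\max_{X:\,\mu(X)>0}\Pr\nolimits^{\sigma_X,\pi}[\rho]
\ \le\ \frac{M2^b}{\tau}.
$$

Conversely, fix a minimum blocking set $X^*$ and a strategy witnessing that it is blocking. P1 traps a uniformly random subset of $X^*$ of size $\min\{M,\tau\}$, and follows that strategy whatever the subset is. This policy is stealthy. Every play that reaches $F$ visits a state of $X^*$, and this state is trapped with probability $\min\{1,M/\tau\}$. ∎

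**Example 2.** In Example 1, take $\ell=2^b$ for an integer $b$, and let $k\to\infty$. Then $\mathsf{val}(1,b)\ge 2^b/k=(1-o(1))2^b/\tau$, so the constant in Theorem 1 cannot be improved. With $\ell=k/2$, the price of stealth exceeds $k/4$. However, that game has exponentially many states, so its price is only logarithmic in $n$.

### 4.2. Upper Bounds on the Price of Stealth

In this subsection, placement is unrestricted. Let $\nu$ be the largest number of attack trees from $s_0$ with pairwise disjoint footprints. Clearly $1\le\nu\le\tau$.

If P1 has no choices, attack trees are paths and Menger's theorem gives $\nu=\tau$. In general, we bound $\tau/\nu$ by showing that a game with large $\tau$ has small attack trees.

**Lemma 2.** If $Z\subseteq D$ and $|Z|<\tau$, then some attack tree from $s_0$ has a footprint that avoids $Z$ and has size at most $2\exp\big(3n/(\tau-|Z|)\big)$.

*Proof.* Let $N(s)$ be the least number of inner nodes in an attack tree from $s$ that avoids $Z$, or $\infty$ if there is none. Then $N=0$ on $F$ and $N=\infty$ on $Z$. Elsewhere, $N(s)-1$ is the minimum of $N$ over the successors if $s\in S_2$, and the sum if $s\in S_1$.

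Put $N^*=N(s_0)-1$. This is finite by Fact 1, and some footprint avoiding $Z$ has size at most $N^*$. We may assume $N^*>2$.

Fix $\theta\in[2,N^*]$ and let $U=\{s:N(s)\ge\theta\}$. This set contains $s_0$ and all its successors. Form a random set $Y$ by including each $s\in D\setminus U$ independently with probability $N(s)/\theta$. Let $E$ consist of

- the P2 states in $U\setminus Z$ with a successor outside $U$, and
- the P1 states in $U\setminus Z$ with no successor in $U\cup Y$.

By Fact 2, $Z\cup Y\cup E$ is blocking. Hence $\mathbb E|Y\cup E|\ge\tau-|Z|$.

Consider $s\in D\setminus Z$. If $N(s)=\infty$, then $s$ is never in $Y\cup E$. If $N(s)<\theta$, it is there with probability $N(s)/\theta$. If $\theta\le N(s)<\infty$, we claim that the probability is at most $2\theta/N(s)$.

Indeed, a P2 state lies in $E$ only if $\theta>N(s)-1\ge N(s)/2$, and then the claimed bound exceeds $1$. A P1 state lies in $E$ only if all its successors are outside $U$ and none is in $Y$. This has probability at most
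$$e^{-(N(s)-1)/\theta}\le\frac{\theta}{N(s)-1}\le\frac{2\theta}{N(s)}.$$

Integrate over $\theta\in[2,N^*]$ against $d\theta/\theta$. Each state contributes at most
$$\int_0^{N(s)}\frac{2\,d\theta}{N(s)}+\int_{N(s)}^\infty\frac{N(s)\,d\theta}{\theta^2}=3.$$
Thus $(\tau-|Z|)\ln(N^*/2)\le3n$. ∎

**Theorem 2.** Let placement be unrestricted, and let $\mathrm{tw}$ be the treewidth of the undirected graph that the transitions induce on $D$. Then
$$
\mathsf{PoS}(\mathcal G,D)\ \le\ \frac\tau\nu\ \le\ \min\Big\{4e^{6n/\tau},\ \frac{12n}{\ln n},\ \mathrm{tw}+1\Big\}.
$$

*Proof.* P2 can follow one of $\nu$ trees with disjoint footprints, chosen uniformly. Any $M$ traps meet at most $M$ of these footprints, so $\mathsf{val}(M,\infty)\le M/\nu$. With Theorem 1, this gives the first inequality.

Start with $Z=\emptyset$. While $|Z|\le\tau/2$, add to $Z$ the footprint supplied by Lemma 2. These footprints are disjoint, and each has at most $2e^{6n/\tau}$ states. Hence $\tau/\nu\le4e^{6n/\tau}$.

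If $\tau\le12n/\ln n$, the second bound follows from $\nu\ge1$. Otherwise $4e^{6n/\tau}\le4\sqrt n\le12n/\ln n$.

The last bound uses the standard packing argument for tree decompositions [16]. Every footprint of a tree from $s_0$ is connected, so the bags that meet it form a subtree of a rooted optimal decomposition. Select a footprint whose subtree has the deepest top node. Every footprint that meets the selected one also meets the bag at that node. Mark this bag, discard all footprints that meet it, and repeat. The selected footprints are disjoint, and the marked bags form a blocking set by Fact 1. So $\tau\le(\mathrm{tw}+1)\nu$. ∎

### 4.3. Budget Games

In Example 1, P2 excludes some doors before P1 reveals anything, and recording the excluded set takes exponentially many states. We instead let P1 reveal the address of its door one bit at a time. Before each bit, P2 must divide an exclusion budget between the two remaining halves.

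**Definition 6 (Hierarchy).** A *hierarchy* of height $L$ consists of finite sets $\mathcal B_0,\dots,\mathcal B_L$ of *blocks*. The $k=2^L$ blocks of $\mathcal B_0$ are the *doors*. Each $B\in\mathcal B_h$ with $h\ge1$ has two children $B^0,B^1\in\mathcal B_{h-1}$. We require:

- **(H1)** the $2^L$ downward paths from any block of $\mathcal B_L$ end at distinct doors;
- **(H2)** all blocks on the same level have the same number of parents.

By (H2), a uniformly random child of a uniformly random block is uniform on its level.

**Definition 7 (Budget Game).** Fix a hierarchy and $\varepsilon\in(0,1)$. For each $h\ge1$, fix a positive integer $R_h$ and a finite set $I_h\subseteq[-\frac12,\frac12]$ containing $0$. An *offer* for $B\in\mathcal B_h$ is a pair $(\beta,\delta)$ with
$$\beta\in\{0,1/R_h,2/R_h,\dots,1\},\qquad \delta\in I_h,\qquad |\delta|\le\beta.$$
We call $\beta$ its *price*. The states are $s_0$, one goal, the doors, and three states for each offer of each block. The moves are as follows.

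- An offer $(\beta,\delta)$ for $B$ is a P1 state. Its two successors are P2 states of its own, labeled $(B^0,\beta+\delta)$ and $(B^1,\beta-\delta)$.
- At a state labeled $(B,\alpha)$, P2 may move to $B$ if $B$ is a door, and otherwise to any offer for $B$ of price at most $\alpha$. If $\alpha\ge1$, it may also move directly to the goal.
- At $s_0$, P2 may move to any offer of price at most $\varepsilon$ for any block in $\mathcal B_L$.
- Each door leads to the goal.

The offer $(0,0)$ always exists, so P2 is never stuck. P1 *steers to* a door by always choosing the child above that door.

**Lemma 3.** If P1 steers to a secret, uniformly random door, then against every P2 strategy the play visits that door with probability at least $1-\varepsilon$.

*Proof.* Given any history ending at a state labeled $(B,\alpha)$, the secret door is uniform among the doors below $B$, by (H1). We show by induction on the level of $B$ that the play then misses it with probability at most $\alpha$.

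This is trivial if $\alpha\ge1$. If $\alpha<1$ and $B$ is a door, P2 must enter it. Otherwise P2 takes an offer $(\beta,\delta)$ with $\beta\le\alpha$, and misses with probability at most $\frac12(\beta+\delta)+\frac12(\beta-\delta)=\beta$. The same computation applies at $s_0$ with $\alpha=\varepsilon$. ∎

We next bound the budget that P2 needs against a *known* set $X$ of traps. Suppose that $\eta,\kappa_1,\dots,\kappa_L\ge0$ satisfy
$$
\text{every }\Delta\in[-\tfrac12,\tfrac12]\text{ is within }\eta|\Delta|+\kappa_h\text{ of an element of }I_h. \tag{1}
$$
Let $x(B)$ count the offers for $B$ that have at least one of their three states in $X$.

Define the *reserve* $r(B)$ as follows. A door has reserve $1$ if it is in $X$, and $0$ otherwise. For $B\in\mathcal B_h$ with $h\ge1$, put $\Delta(B)=\frac12\big(r(B^0)-r(B^1)\big)$ and
$$
r(B)=\min\Big\{1,\ \frac{r(B^0)+r(B^1)}2+\eta|\Delta(B)|+\kappa_h+\frac{x(B)+1}{R_h}\Big\}. \tag{2}
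$$

**Lemma 4.** If $r(B)\le\varepsilon$ for some $B\in\mathcal B_L$, then $X$ is not blocking.

*Proof.* We show by induction on the level that P2 can force the goal while avoiding $X$ from any state outside $X$ labeled $(B,\alpha)$ with $\alpha\ge r(B)$.

If $\alpha\ge1$, P2 moves to the goal. Otherwise $r(B)<1$. If $B$ is a door, it is not in $X$, and P2 passes through it.

If $B\in\mathcal B_h$ with $h\ge1$, choose $\delta\in I_h$ for $\Delta(B)$ by (1). The interval
$$\big[\,r(B)-(x(B)+1)/R_h,\ r(B)\,\big]\subseteq[0,1]$$
contains at least $x(B)+1$ multiples $\beta$ of $1/R_h$. By (1) and (2), each satisfies $\beta+\delta\ge r(B^0)\ge0$ and $\beta-\delta\ge r(B^1)\ge0$. Each $(\beta,\delta)$ is therefore an offer of price at most $\alpha$. One of them has no state in $X$. P2 takes it, and the induction hypothesis applies to both successors.

The same argument applies at $s_0$. ∎

### 4.4. Lower Bound for Prescribed Trap Locations

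**Theorem 3.** There is an absolute constant $c>0$ such that, for every $\varepsilon\in(0,\frac12]$ and all sufficiently large $n$, some $n$-state game and some set $D$ satisfy $\mathsf{val}(1,\infty)\ge1-\varepsilon$ and $\tau\ge c\,\varepsilon^3n$. Consequently, the maximum of $\mathsf{PoS}(\mathcal G,D)$ over all $n$-state games and all sets $D$ is $\Theta(n)$.

*Proof.* Use one complete binary tree as the hierarchy, and let $D$ be the set of doors. Put $R_h=\lceil16\cdot2^{h/3}/\varepsilon\rceil$, and let $I_h$ consist of the multiples of $1/R_h$ in $[-\frac12,\frac12]$. Then (1) holds with $\eta=0$ and $\kappa_h=1/R_h$, and every $x(B)$ is zero.

By (2), the reserve of the root is at most
$$\frac{|X|}k+\sum_{h\ge1}\frac2{R_h}\le\frac{|X|}k+\frac\varepsilon2.$$
Lemma 4 gives $\tau>\varepsilon k/2$. Also $\tau<\infty$, since otherwise P2 could avoid all doors, contrary to Lemma 3. The same lemma gives $\mathsf{val}(1,\infty)\ge1-\varepsilon$.

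The number of states is at most $2+k+3\sum_hk2^{-h}(R_h+1)^2=O(k/\varepsilon^2)$. Take the largest $L$ for which the game fits in $n$ states, and pad it with unreachable states.

Finally, Theorem 1 gives $\mathsf{PoS}\ge(1-\varepsilon)\tau$ in this game, and $\mathsf{PoS}\le\tau\le n$ in every game. ∎

By Remark 1, this also applies to one fake target hidden among the doors.

### 4.5. Lower Bound for Unrestricted Placement

The game above has few states near its root, and under unrestricted placement P1 would simply trap them. Every level must therefore contain $\Omega(k)$ offers. To approach Theorem 2, no level can contain many more, so P2 must manage with few values of $\delta$. This causes the loss $\eta|\Delta(B)|$ in (2), which could compound over $L$ levels.

We prevent this by letting P2 choose among many groupings of the doors. On average over the groupings, differences between reserves then fade within $O(\log L)$ levels. The following lemma supplies the groupings.

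**Lemma 5.** Let $q$ be a power of two and $f:\mathbb F_q^d\to[0,1]$. Choose $\zeta\in\mathbb F_q$ uniformly, and then a uniformly random line $\Lambda$ with direction $v_\zeta=(1,\zeta,\dots,\zeta^{d-1})$. Let $f(\Lambda)$ be the average of $f$ on $\Lambda$. Then $\mathbb E\,|f(\Lambda)-\mathbb Ef|\le\sqrt{d/q}$.

*Proof.* Expand $f$ in the characters $\chi_a(y)=(-1)^{\mathrm{Tr}(a\cdot y)}$. Averaging along direction $v_\zeta$ preserves $\chi_a$ if $a\cdot v_\zeta=0$, and sends it to zero otherwise. For $a\ne0$, the expression $a\cdot v_\zeta$ is a nonzero polynomial in $\zeta$ of degree less than $d$. It vanishes with probability less than $d/q$. Parseval's identity gives $\mathbb E(f(\Lambda)-\mathbb Ef)^2\le d/q$, and Cauchy–Schwarz finishes the proof. ∎

**The hierarchy.** For large $L$, put $g=\lceil4\log_2L\rceil$ and $q=2^g\ge L^4$. Write $L=h_0+mg$ with $2g\le h_0<3g$, and put $h_j=h_0+jg$. The blocks on level $h_j$ will be the pairs $(z,y)\in\mathbb F_q^j\times\mathbb F_q^{m-j}$.

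Levels $0,\dots,h_0$ consist of $q^m$ disjoint complete binary trees, whose roots are indexed by $\mathbb F_q^m$.

Suppose that level $h_j$ is built, with $j<m$, and let $d=m-j$. For each $z\in\mathbb F_q^j$ and each $\zeta\in\mathbb F_q$, partition $\mathbb F_q^d$ into the lines of direction $v_\zeta$. Index these lines arbitrarily by $y'\in\mathbb F_q^{d-1}$. For each line, add a complete binary tree of height $g$ whose leaves are the $q$ existing blocks $(z,y)$ with $y$ on the line. Name its root $((z,\zeta),y')$.

For each fixed $z$, every door lies below exactly one block $(z,y)$, along exactly one path. This gives (H1). Blocks on the levels $h_j$ with $j<m$ have $q$ parents, and other blocks below the top have one. This gives (H2).

Level $h\le h_0$ has $k2^{-h}$ blocks. For $1\le i\le g$, level $h_j+i$ has $q^{m+1}2^{-i}\le k/q$ blocks. Hence
$$
|\mathcal B_h|\le k\cdot\max\{2^{-h},1/q\}. \tag{3}
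$$

Write $\mathbb E_h$ for the average over $\mathcal B_h$. Put $a_h=\mathbb E_h\,r$, and $a_h=0$ for $h<0$. By (2), the reserve of a block is at least the mean reserve of its children. So $a_h$ is nondecreasing, by (H2).

**Lemma 6.** In this hierarchy, for every $X$,
$$\sum_{h=1}^L\mathbb E_h|\Delta|\ \le\ 4g\,a_L+L^{-1/2}.$$

*Proof.* It suffices to show that
$$
\mathbb E_h|\Delta|\le a_{h-1}-a_{h-4g}+L^{-3/2} \tag{4}
$$
for each $h$, because the differences sum to at most $4g\,a_L$.

If $h\le h_1$, then $h<4g$. Since reserves are nonnegative, $|\Delta(B)|$ is at most the mean reserve of the children of $B$. This gives (4).

Otherwise, choose $j\ge0$ with $h_{j+1}<h\le h_{j+2}$. For $B'\in\mathcal B_{h-1}$, all descendants of $B'$ on level $h_j$ share one first coordinate $z$. Let $\bar r(B')$ be their average reserve. Let $\gamma(B')$ be the average of $r(z,y)$ over all $y\in\mathbb F_q^{m-j}$.

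The two children of a block of $\mathcal B_h$ have the same $z$, and so the same $\gamma$. Therefore
$$
\mathbb E_h|\Delta|\ \le\ \mathbb E_{h-1}|r-\gamma|\ \le\ \mathbb E_{h-1}|r-\bar r|+\mathbb E_{h-1}|\bar r-\gamma|.
$$
Since $r\ge\bar r$, the first term on the right equals $a_{h-1}-a_{h_j}$. This is at most $a_{h-1}-a_{h-4g}$, because $h_j\ge h-2g$.

For the second term, $\bar r(B')$ is a mean of line averages of the function $r(z,\cdot)$. There is one line for each block of level $h_{j+1}$ at or below $B'$. By (H2), a random such block of a random $B'$ is uniform on its level. It therefore corresponds to a uniform $z$, a uniform $\zeta$, and a uniform line of direction $v_\zeta$.

The function $r(z,\cdot)$ does not depend on $\zeta$. The triangle inequality and Lemma 5 now bound the second term by $\sqrt{m/q}\le L^{-3/2}$. ∎

**Theorem 4.** There is an absolute constant $c>0$ with the following property. For every $\varepsilon\in(0,\frac12]$ and all sufficiently large $n$, there is an $n$-state game with unrestricted placement, and at most two actions at each P1 state, such that

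**(a)** $\displaystyle \tau\ge\frac{c\,\varepsilon^2\,n}{\log n\,(\log\log n)^2}$;

**(b)** $\mathsf{val}(1,\infty)\ge1-\varepsilon$;

**(c)** $\displaystyle \mathsf{val}(M,b)\ge\frac{\varepsilon}{14}\min\Big\{1,\frac{M2^b}{\tau}\Big\}$ for all integers $M\ge1$ and $b\ge0$.

*Proof.* Use the hierarchy above, and put
$$C=\lceil8/\varepsilon\rceil,\qquad R_h=\frac{Ck}{|\mathcal B_h|},\qquad \eta=\frac1{8g},\qquad \kappa_h=\kappa=L^{-2}.$$
Each $R_h$ is an integer, since $|\mathcal B_h|$ is a power of two that is at most $k$. On every level, use
$$I=\big(\{0\}\cup\{\pm\kappa(1+\eta)^i:i=0,1,\dots\}\big)\cap[-\tfrac12,\tfrac12].$$
Rounding toward zero shows that (1) holds. Also $|I|=O(\eta^{-1}\log(1/\kappa))=O(\log^2L)$.

The number of states is at most
$$2+k+3\sum_{h=1}^L|\mathcal B_h|(R_h+1)|I|=O\big(kL\log^2L/\varepsilon\big).$$
Take the largest $L$ for which the game fits in $n$ states, and pad it with unreachable states. Then $k=\Omega\big(\varepsilon n/(\log n\,(\log\log n)^2)\big)$.

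**(a)** Fix $X\subseteq D$. Let $X_0$ be the number of its doors, and $X_h$ the number of its states that belong to offers on level $h$. Then $a_0=X_0/k$ and $\mathbb E_h\,x/R_h\le X_h/(Ck)$.

Average (2) over each level and sum over the levels. This gives
$$
a_L\le\frac{|X|}k+\eta\sum_{h=1}^L\mathbb E_h|\Delta|+L\kappa+\sum_{h=1}^L\frac1{R_h}.
$$
By Lemma 6, the second term is at most $a_L/2+L^{-1/2}$. By (3), the last term is at most $(1+L/q)/C$. Hence
$$a_L\le\frac{2|X|}k+\frac\varepsilon4+O(L^{-1/2}).$$

If $|X|\le\varepsilon k/4$ and $L$ is large, then $a_L\le\varepsilon$. Some block of $\mathcal B_L$ then has reserve at most $\varepsilon$, so $X$ is not blocking by Lemma 4. Thus $\tau>\varepsilon k/4$, which proves (a).

**(b)** P1 traps a uniformly random door and steers to it. Apply Lemma 3.

**(c)** P1 traps a uniformly random set $X$ of $\min\{M,k\}$ doors. Independently and privately, it draws a uniformly random set $Y$ of $\min\{2^b,k\}$ doors. It steers to a uniformly random door of $X\cap Y$, or of $Y$ if the intersection is empty.

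For every P2 strategy, every $X$ and every history $\rho$,
$$\Pr[\rho\mid X]\ \le\ \mathbb E_Y\sum_{y\in Y}\Pr[\rho\mid\text{P1 steers to }y].$$
The right side does not depend on $X$, and its sum over histories of a given length is at most $2^b$. So the leakage is at most $b$.

Conditioned on $X\cap Y\neq\emptyset$, the chosen door is trapped, and it is uniform by symmetry. By Lemma 3, P2 is stopped with probability at least
$$(1-\varepsilon)\big(1-e^{-M2^b/k}\big)\ \ge\ \tfrac12(1-1/e)\min\{1,M2^b/k\}.$$
Since $k<4\tau/\varepsilon$ and $(1-1/e)/8>1/14$, this proves (c). ∎

**Corollary 1.** Let $\mathsf{PoS}(n)$ be the largest price of stealth among $n$-state games with unrestricted placement. Then
$$
\Omega\Big(\frac{n}{\log n\,(\log\log n)^2}\Big)\ \le\ \mathsf{PoS}(n)\ \le\ \frac{12n}{\ln n}.
$$
In particular, $\mathsf{PoS}(n)=n/(\log n)^{1+o(1)}$.

*Proof.* The upper bound is Theorem 2. For the lower bound, apply Theorem 4 with $\varepsilon=\frac12$, and use $\mathsf{val}(1,0)=1/\tau$ from Theorem 1. ∎

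## 5. Conclusion

Against an attacker who knows the policy, the best stealthy defense is to randomize over a minimum blocking set. A defender who accepts leakage can do far better. In the games of Theorem 4, leaking $b$ bits divides the number of traps needed by about $2^b$, until a single trap is enough. Under unrestricted placement, such gains require a highly connected game graph, since the gain never exceeds the treewidth plus one.

Two questions remain. The first is to close the factor $(\log\log n)^2$ in Corollary 1, which comes from the number of budget splits in $I$. The second is whether the price of stealth under unrestricted placement is bounded on planar game graphs, where Theorem 2 gives only $O(\sqrt n)$.
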